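\documentclass[12pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\textbf{A short proof of the characterization\\ of the historical operator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The historical operator turns rules for one-shot claims problems into rules that take past losses into account. Gon\c{c}alves-Dosantos, Mart\'{\i}nez, Moreno-Ternero and S\'anchez-Soriano showed that it is the only extension operator satisfying balanced treatment and non-arbitrariness. We give a self-contained proof of their theorem, with no added assumption. Uniqueness reduces to one chain of inequalities involving two agents.
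\end{abstract}

\noindent\textbf{\textit{JEL numbers}}\textit{: D63.}\medskip

\noindent\textbf{\textit{Keywords}}\textit{: claims, history, operator, balanced treatment, non-arbitrariness.}

\section{Introduction}

The study of \textit{claims problems} goes back to \cite{ONeill1982}. In such a problem, a divisible endowment must be shared among agents whose claims add up to at least the amount available. A rule selects, for each problem, a division of the whole endowment in which each award lies between zero and the corresponding claim.\footnote{See \cite{Thomson2019} for a comprehensive account.}

Operators build new rules from given ones. \cite{ThomsonYeh2008} studied them within the standard model. \cite{Hougaard2013} used them to extend rules to problems with baselines, and \cite{MorenoTernero2021} to extend rules to dynamic rationing. More recently, \cite{GMMS2025} considered agents who have already been rationed in earlier periods, and proposed the \textit{historical operator}. It adds past losses to present claims and applies a standard rule to obtain tentative awards. It then raises these awards by a common amount, capping each one at the present claim.

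The main result of \citet[Theorem 3]{GMMS2025} characterizes this operator by two axioms, \textit{balanced treatment} and \textit{non-arbitrariness}. Their proof, the only one we know of, begins with a lemma that derives a third axiom, \textit{present boundedness}, by a case analysis. It then computes the common adjustment made to the awards of the rationed agents, sorts all agents so that those who are fully honored come first, and shows in four cases that the cutoff must be the one chosen by the historical operator.

In this note, we prove the same theorem without any of those steps. If an allocation differs from the one selected by the historical operator, it gives more to some agent and less to another. We show that these two agents already exhibit a violation of one of the axioms.

The last stage of the operator is a constrained equalization of a known kind. \cite{Timoner2016} generalize the constrained equal-awards rule to agents with different ex-ante conditions, and \cite{Izquierdo2025} study rules that make deviations from a reference vector as equal as possible. Identifying such allocations by comparing agents two at a time is a familiar idea, both in that literature and in the optimality conditions for separable resource allocation associated with Gibbs' lemma \citep[see][]{Patriksson2008}. We borrow that idea, but use no result from those papers. The point specific to the present setting is that the axioms supply only some of the usual comparisons: they are silent about a fully honored agent whose tentative award already covers her claim. Our proof never meets such an agent, because no allocation can give her more than the historical operator does.

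Section 2 sets up the model. Section 3 defines the operator and checks that it is well defined. Section 4 contains the axioms and the proof. Section 5 closes with some remarks.

\section{Model and basic concepts}

The model and the notation are those of \cite{GMMS2025}.

\subsection{Claims problems}

A \textbf{problem} is a triple $(N,c,E)$, where $N\subset\mathbb{N}$ is a finite set of \textbf{agents}, $c\in\mathbb{R}^N_+$ lists their \textbf{claims}, with $C\equiv\sum_{i\in N}c_i>0$, and $E\in[0,C]$ is the \textbf{endowment}. We write $\mathcal{D}$ for the set of problems. A vector $x\in\mathbb{R}^N$ is an \textbf{allocation} for $(N,c,E)$ if
\[
0\le x_i\le c_i \text{ for each } i\in N \quad(\textit{boundedness}),
\qquad
\sum_{i\in N}x_i=E \quad(\textit{balance}).
\]
Agent $i$ is \textbf{rationed} at $x$ if $x_i<c_i$, and \textbf{fully honored} if $x_i=c_i$. A \textbf{standard rule} $R$ selects an allocation $R(N,c,E)$ for each problem. We write $\mathcal{R}$ for the set of standard rules. Inequalities between vectors are meant coordinatewise.

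\subsection{Historical claims problems}

A \textbf{history} for $N$ is a finite sequence $h=\{(c^{(t)},x^{(t)})\}_{t\in T}$, where $c^{(t)}$ is the claims vector of the problem that $N$ faced in period $t$, and $x^{(t)}$ is the allocation chosen for it. A \textbf{historical claims problem} $(N,c,E,h)$ consists of a present problem $(N,c,E)\in\mathcal{D}$ and a history for $N$. We write $\mathcal{E}$ for the set of these problems.

A \textbf{general rule} selects, for each $(N,c,E,h)\in\mathcal{E}$, an allocation for the present problem $(N,c,E)$. An (extension) \textbf{operator} $\Lambda$ assigns a general rule $\Lambda(R)$ to each $R\in\mathcal{R}$.

\section{The direct approach}

Given $R\in\mathcal{R}$ and $(N,c,E,h)\in\mathcal{E}$, define the \textbf{history-adjusted claims} $\widetilde{c}$ and the \textbf{tentative awards} $r$ by
\[
\widetilde{c}=c+\sum_{t\in T}\bigl(c^{(t)}-x^{(t)}\bigr),
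\qquad
r=R(N,\widetilde{c},E).
\]
As $\widetilde{c}\ge c$, the triple $(N,\widetilde{c},E)$ is indeed a problem. The tentative awards are non-negative and add up to $E$, but they may exceed the present claims.

\medskip
\textbf{Historical operator}. For each $R\in\mathcal{R}$, each $(N,c,E,h)\in\mathcal{E}$ and each $i\in N$,
\begin{equation}\label{HO}
\Phi_i(R)(N,c,E,h)=\min\{c_i,\,r_i+\lambda\},
\end{equation}
where $\lambda\ge0$ is chosen so that these amounts add up to $E$.
\medskip

For completeness, we include the routine check that this definition makes sense. The argument is that of \citet[Proposition 1]{GMMS2025}.

\begin{proposition}\label{prop}
For each $R\in\mathcal{R}$ and each $(N,c,E,h)\in\mathcal{E}$, formula \eqref{HO} determines exactly one allocation.
\end{proposition}

\begin{proof}
The function $f(\lambda)=\sum_{i\in N}\min\{c_i,r_i+\lambda\}$ is continuous, and $f(0)\le E\le C=f(C)$. Hence $f(\lambda)=E$ for some $\lambda\ge0$. The resulting vector satisfies boundedness because $r_i+\lambda\ge0$ for each $i$. Two such values of $\lambda$ yield vectors that are ordered coordinatewise and have the same sum, so the vectors are equal.
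\end{proof}

\section{The axiomatic approach}

The two axioms are requirements on an operator $\Lambda$. They apply to each $R\in\mathcal{R}$ and each $(N,c,E,h)\in\mathcal{E}$, and we state them with the abbreviations $x=\Lambda(R)(N,c,E,h)$ and $r=R(N,\widetilde{c},E)$. Call $x_i-r_i$ the \textbf{adjustment} of agent $i$.

The first axiom asks that all rationed agents have the same adjustment.

\medskip
\textbf{Balanced treatment}. For each pair $i,j\in N$, if $x_i<c_i$ and $x_j<c_j$, then
\[
x_i-r_i=x_j-r_j.
\]

The second asks that an agent who is raised to her full claim have no larger an adjustment than a rationed agent.

\medskip
\textbf{Non-arbitrariness}. For each pair $i,j\in N$, if $r_i<x_i=c_i$ and $x_j<c_j$, then
\[
x_i-r_i\le x_j-r_j.
\]

\begin{theorem}[\citealp{GMMS2025}]\label{main}
The historical operator is the unique operator that satisfies balanced treatment and non-arbitrariness.
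\end{theorem}

\begin{proof}
Fix $R\in\mathcal{R}$ and $(N,c,E,h)\in\mathcal{E}$. Let $y=\Phi(R)(N,c,E,h)$, with $\lambda\ge0$ as in \eqref{HO}. For each $k\in N$,
\begin{equation}\label{key}
y_k-r_k\le\lambda,\quad\text{with equality if } y_k<c_k.
\end{equation}
Thus every rationed agent has adjustment $\lambda$ and nobody has a larger one, so $\Phi$ satisfies both axioms.

Conversely, let $\Lambda$ satisfy both axioms, and suppose that $x=\Lambda(R)(N,c,E,h)$ differs from $y$. As both are allocations, there are $i,j\in N$ with $y_i<x_i\le c_i$ and $x_j<y_j\le c_j$. By \eqref{key},
\[
x_j-r_j\;<\;y_j-r_j\;\le\;\lambda\;=\;y_i-r_i\;<\;x_i-r_i.
\]
Agent $j$ is rationed at $x$, and $r_i<x_i$ because $\lambda\ge0$. The displayed inequality therefore contradicts \emph{balanced treatment} if $x_i<c_i$, and \emph{non-arbitrariness} if $x_i=c_i$.
\end{proof}

The lemma used in the original proof now follows from the theorem. It states that the two axioms imply \emph{present boundedness}, that is, $x_i=c_i$ whenever $r_i\ge c_i$. This can be read off \eqref{HO}, as $\lambda\ge0$.

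\section{Final remarks}

We have derived the characterization of the historical operator from a comparison between two agents. The proof deals with one rule and one problem at a time, so Theorem \ref{main} remains true on any restricted class of rules or problems. Moreover, we only used that $r$ is a non-negative vector adding up to $E$. The same proof thus applies if past losses are discounted, or partly forgotten, provided that the axioms and the operator refer to the same tentative awards.

\cite{GMMS2025} also study which properties of $R$ are inherited by $\Phi(R)$. Those results are separate from the characterization, and we comment on only two items of their Theorem 1.

First, their iterative argument for \emph{resource monotonicity} (no award falls when the endowment grows) can also be replaced by a direct comparison. Let $R$ have this property, let $E<E'\le C$, and let $(r,\lambda,y)$ and $(r',\lambda',y')$ correspond to $E$ and $E'$, so that $r\le r'$. If $\lambda\le\lambda'$, then $y\le y'$ by \eqref{HO}. Otherwise, for each $i\in N$,
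\[
y'_i-r'_i=\min\{c_i-r'_i,\lambda'\}\le\min\{c_i-r_i,\lambda\}=y_i-r_i.
\]
Both sides add up to zero over $N$, so equality holds for each $i$, and $y'-y=r'-r\ge0$.

Second, \emph{order preservation in losses} is listed there as preserved, but it is not, under the definition given. That definition requires agent $i$ to lose at least as much as agent $j$ whenever her present claim and her total past claims are at least as large as his, and her total past awards are no larger. Take the proportional rule, $R(N,c,E)=(E/C)\,c$, under which larger claims bear larger losses. Let $c=(1,1)$ and $E=1$, with one past period in which $c^{(1)}=(2,1)$ and $x^{(1)}=(1,1)$. Agent 1 should then lose at least as much as agent 2. However, $\widetilde{c}=(2,1)$, so the historical operator selects $(\frac23,\frac13)$, and the losses are $(\frac13,\frac23)$. This has no bearing on the characterization.

\end{document}
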